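# Invariance determines the minimax dynamic regret of linear bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits whose parameter changes over time, and ask which prior knowledge about the changes lowers the dynamic regret. Lazzaretto, Peters and Pfister (2026) showed that it helps to decompose the parameter into an invariant and a low-dimensional residual component. We prove that, for a broad family of drift models, such decompositions account for every possible gain. For every class of parameter paths described by centered convex quadratic constraints, and every offline design, the minimax dynamic regret equals, up to logarithmic factors, the cost of the best approximate invariant subspace decomposition at the worst scale. The rate is attained by one algorithm, which solves only convex programs and allows adversarial contexts. For example, if the increments of a $p$-dimensional parameter lie in an ellipsoid with semi-axes $\nu_1\ge\dots\ge\nu_p$, the minimax regret over $T$ rounds is $\tilde\Theta(\min\{T,\ p\sqrt T+T\max_k(k^2\nu_k)^{1/3}\})$.

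## 1 Introduction

In a linear contextual bandit, an agent repeatedly chooses one of several $p$-dimensional feature vectors and observes a noisy linear function of its choice. If this function changes over time, old observations lose part of their value, and the agent must keep exploring. How much it has to explore depends on what it knows about the changes.

For a constant parameter, the minimax regret over $T$ rounds is $\tilde\Theta(p\sqrt T)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). For a changing parameter, rates have been derived one drift model at a time. Under a variation budget $B_T$, Cheung et al. (2019) prove the lower bound $\Omega(p^{2/3}B_T^{1/3}T^{2/3})$, and Hu et al. (2026) obtain $\tilde O(p\sqrt T+p^{5/6}B_T^{1/3}T^{2/3})$ for general action sets. Such a budget treats all directions alike. Lazzaretto et al. (2026) instead assume an invariant subspace decomposition (ISD; Lazzaretto et al., 2025), in which only a $p^{\mathrm{res}}$-dimensional component changes. Their algorithm has regret $\tilde O(p^{\mathrm{res}}\sqrt T)$ if the offline sample is large, the two groups of features are uncorrelated, and the parameter is constant during the online phase.

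This leaves open whether invariance is one useful structure among many. A drift model may combine smoothness, seasonality, direction-dependent speeds and links to historical data, and need not have any invariant direction. We show that approximate ISDs still determine its difficulty. Whenever some algorithm has small regret on such a model, cheap decompositions exist at all scales, and they suffice to match that regret.

We make three contributions.

1. We characterize the minimax dynamic regret of every quadratically constrained drift model, with any offline design, by a width that involves neither actions nor policies (Theorem 2). To our knowledge, no two-sided result of this generality was known for non-stationary linear bandits.
2. We give an algorithm, multi-scale ISD (MS-ISD), that attains this rate. Its decompositions are computed from the model, together with an instance that certifies their optimality. It needs no decorrelation of the features, even when the action sets are adaptive.
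3. We deduce that regret is subadditive over the components of a drift model (Corollary 1), and we find the minimax rate for every profile of directional drift speeds (Corollary 2). This includes the fully online version of the model of Lazzaretto et al. (2026) with known subspaces.

### 1.1 Notation

Let $[n]=\{1,\dots,n\}$ and $[-n]=\{-n,\dots,-1\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_A^2=x^\top Ax$, $A^+$ for the pseudoinverse and $\Pi^{\mathcal S}$ for the orthogonal projection onto $\mathcal S$. A path $(x_t)_{t\in[T]}$ is identified with a vector $x\in\mathbb R^{pT}$. We set $\ell=\log(epT)$. The symbol $\lesssim$ hides universal constants, and $\tilde O$ and $\tilde\Theta$ also hide powers of $\ell$.

## 2 Problem setting

We identify actions with their context-action features. In round $t\in[T]$, the agent sees a nonempty finite set $\mathcal A_t$ in the unit ball of $\mathbb R^p$, chooses $a_t\in\mathcal A_t$, and observes $R_t=a_t^\top\gamma_t+\epsilon_t$. Its dynamic regret is
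$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}a^\top\gamma_t-a_t^\top\gamma_t\Big).$$

**Setting 1.** The agent knows a *drift model*, that is, a nonempty compact set $\Theta\subset\mathbb R^q$ and matrices $\Gamma_t\in\mathbb R^{p\times q}$, $t\in[-T_0]\cup[T]$, with $\|\Gamma_t\theta\|\le1$ for all $\theta\in\Theta$ and $t\in[T]$. The parameter path is $\gamma_t=\Gamma_t\theta$ for a fixed unknown $\theta\in\Theta$.

The agent also has $T_0\ge0$ offline rewards $y=\mathbf X\theta+\xi$, where $\mathbf X$ has rows $a_t^\top\Gamma_t$ for known deterministic features $a_t$, $t\in[-T_0]$. The $\epsilon_t$ and the entries of $\xi$ are independent standard normal variables. The set $\mathcal A_t$ may depend on $\theta$, on $y$ and on all earlier rounds.

Every compact class of paths in the unit ball is a drift model, since $\theta$ can be the path itself. Let $\mathfrak R$ be the minimax regret in Setting 1. Let $\mathfrak R_0\le\mathfrak R$ be the supremum, over deterministic sequences $(\mathcal A_t)$, of the minimax regret of an agent that is told the sequence in advance.

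Our upper bound holds for all drift models. The matching lower bound uses the following assumption.

**Assumption 1 (Quadratic drift model).** We have $\Theta=\{\theta:\theta^\top U_i\theta\le1\ \forall i\in[m]\}$, where $U_i\succeq0$ and $\sum_iU_i\succ0$. The matrices $\Gamma_t^\top\Gamma_t$, $t\in[T]$, are among the $U_i$.

The matrices $\Gamma_t$ can encode any exact linear structure, such as an ISD, known change points, trends or seasonal effects. The constraints can encode Lipschitz, Hölder, Sobolev or kernel norm bounds on any component, in norms that vary with direction and time.

We next relax the notion of an ISD.

**Definition 1 (Approximate ISD).** An approximate ISD $\mathcal D$ consists of a matrix $K\in\mathbb R^{pT\times T_0}$, a linear space of paths $\mathcal L\subseteq\mathbb R^{pT}$, linear subspaces $\mathcal S_t\subseteq\mathbb R^p$ and tolerances $\eta_t>0$ such that, for all $\theta\in\Theta$,
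$$\mathbb E\min_{\beta\in\mathcal L}\sum_{t=1}^T\frac{\operatorname{dist}\big(\gamma_t-(Ky)_t-\beta_t,\ \mathcal S_t\big)^2}{\eta_t}\le\sum_{t=1}^T\eta_t.\tag{1}$$
Its cost at scale $\lambda\ge1$, and the *invariance width* $\Psi$ of the model, are
$$\operatorname{cost}_\lambda(\mathcal D)=\lambda\dim\mathcal L+\frac1\lambda\sum_{t=1}^T\dim\mathcal S_t+\sum_{t=1}^T\eta_t,\qquad\Psi=\sup_{\lambda\ge1}\inf_{\mathcal D}\operatorname{cost}_\lambda(\mathcal D).\tag{2}$$

A minimizer in (1) yields
$$\gamma_t=(Ky)_t+\beta_t+\delta_t+e_t,\qquad\beta\in\mathcal L,\quad\delta_t\in\mathcal S_t,\quad e_t\perp\mathcal S_t.\tag{3}$$
The first term is a linear prediction from the offline data. The invariant component $\beta$ is described by $\dim\mathcal L$ coefficients that do not depend on time. The residual component $\delta_t$ may change arbitrarily, and $e_t$ is an error of typical size $\eta_t$. At scale $\lambda$, each invariant coefficient costs $\lambda$ once, and each residual direction costs $1/\lambda$ per round.

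### 2.1 Two standard tools

For $W,V\succ0$ and any matrix $L$ of matching size, the ridge regression identity states that
$$\min_v\big\{\|x-Lv\|_W^2+\|v\|_V^2\big\}=\|x\|^2_{(W^{-1}+LV^{-1}L^\top)^{-1}}.\tag{4}$$
We also use the minimax theorem of Sion (1958). For a continuous convex-concave function on a product of two convex sets, one of which is compact, the infimum and the supremum can be exchanged.

## 3 MS-ISD algorithm

Let $J=\lceil\log_2(pT)\rceil$ and $\lambda_j=2^j$ for $j=0,\dots,J$. MS-ISD takes one approximate ISD per scale and runs a weighted ridge regression for each. The decompositions need not be nested or orthogonal.

**Choosing an action.** A *forecast* is a pair $F=(\hat\gamma,P)$ with $\hat\gamma\in\mathbb R^p$ and $P\succeq0$. The matrix $P$ is large in directions in which $\hat\gamma$ is unreliable. For $A\succeq0$, define
$$N_F(A)=(I+A^{1/2}PA^{1/2})^{-1},$$
$$\operatorname{err}_F(\gamma,A)=\|A^{1/2}(\gamma-\hat\gamma)\|^2_{N_F(A)},\qquad\operatorname{df}_F(A)=\operatorname{tr}(I-N_F(A)).$$
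Thus $\operatorname{err}$ is a prediction error that discounts the unreliable directions, and $\operatorname{df}$ is a soft count of these directions.

For a distribution $\pi$ on $\mathcal A_t$, let $\bar a_\pi=\mathbb E_\pi a$ and $A_\pi=\mathbb E_\pi aa^\top$. Given forecasts $F_0,\dots,F_J$, the agent draws $a_t$ from a minimizer $\pi_t$ of
$$\max_{a\in\mathcal A_t,\ \|\gamma\|\le1}\Big\{(a-\bar a_\pi)^\top\gamma-\sum_{j=0}^J\Big(\lambda_j\operatorname{err}_{F_j}(\gamma,A_\pi)+\frac2{\lambda_j}\operatorname{df}_{F_j}(A_\pi)\Big)\Big\}.\tag{5}$$
It then records $A_t=A_{\pi_t}$ and $Y_t=(A_t^+)^{1/2}a_tR_t$.

**Forecasting at one scale.** Fix $\lambda$ and $\mathcal D$. The minimizer in (1) can be chosen linear in $\gamma-Ky$. Since $\Theta$ is compact, there is then a finite $b>0$ with $\mathbb E\|\delta\|^2\le b$ in (3) for all $\theta$. The regret bound will not depend on $b$. Set
$$\eta_t'=\eta_t+1/T,\qquad D_t=\lambda(\eta'_tI+b\,\Pi^{\mathcal S_t}),\qquad D=\operatorname{diag}(D_1,\dots,D_T).$$
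Let the columns of $C$ form a basis of $\mathcal L$ with $C^\top D^{-1}C=I$, and let $C_t$ be the $t$-th block of rows of $C$. Put $\mu=(I-CC^\top D^{-1})Ky$, and define
$$W_t=(I+A_t^{1/2}D_tA_t^{1/2})^{-1},\qquad M_t=A_t^{1/2}W_tA_t^{1/2},\qquad V_t=T^{-2}I+\sum_{\tau=1}^tC_\tau^\top M_\tau C_\tau.$$
Let $\hat\vartheta_t$ minimize
$$f_t(\vartheta)=T^{-2}\|\vartheta\|^2+\sum_{\tau=1}^t\|Y_\tau-A_\tau^{1/2}(\mu_\tau+C_\tau\vartheta)\|^2_{W_\tau}.$$
The forecast for round $t$ is
$$\hat\gamma_t=\mu_t+C_t\hat\vartheta_{t-1},\qquad P_t=D_t+C_tV_{t-1}^{-1}C_t^\top.\tag{6}$$

By (4), $M_t\preceq D_t^{-1}$, so the regression is almost blind to $\mathcal S_t$ for any action set. The agent's own randomization thereby replaces the decorrelation that Lazzaretto et al. (2026) assume.

> **Algorithm 1: MS-ISD (round $t$)**
> 1. Compute the forecast (6) at every scale $\lambda_j$.
> 2. Observe $\mathcal A_t$ and compute $\pi_t$ by minimizing (5).
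> 3. Play $a_t\sim\pi_t$ and observe $R_t$.
> 4. Update all regressions with $(A_t,Y_t)$.

## 4 Regret analysis

Section 4.1 bounds the regret when the decompositions are given. Section 4.2 constructs them, and Section 4.3 combines the two steps.

### 4.1 Motivation: oracle decompositions

Consider first the setting of Lazzaretto et al. (2026). Online, $\gamma_t=\beta^{\mathrm{inv}}+\delta^{\mathrm{res}}$ is constant, with $\delta^{\mathrm{res}}$ in a known subspace $\mathcal S^{\mathrm{res}}$. Suppose that a linear offline estimator of $\beta^{\mathrm{inv}}$ has mean squared error at most $\eta^2$.

We may take $\mathcal L=\{0\}$ and $\mathcal S_t=\mathcal S^{\mathrm{res}}$. We may also take $\mathcal S_t=\{0\}$ and let $\mathcal L$ consist of the constant paths in $\mathcal S^{\mathrm{res}}$. The better choice costs $p^{\mathrm{res}}\min\{T/\lambda,\lambda\}+T\eta$, so $\Psi\le p^{\mathrm{res}}\sqrt T+T\eta$. This has the form of their Theorem 2. We now show that $\Psi$ bounds the regret in every drift model.

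**Lemma 1.** *For any forecasts, (5) is a convex function of $\pi$, and its minimum is at most $1/T$.*

*Proof sketch.* By the minimax theorem, it suffices to analyze posterior sampling for an arbitrary prior. Its exploration cost is $\frac14\operatorname{tr}N^{-1}$ with $N=\sum_j\lambda_jN_{F_j}$. The $j$-th forecast limits the number of eigenvalues of $N$ below $\lambda_j/2$. The details are in Appendix B.1. ∎

**Lemma 2.** *In Setting 1, let $\mathcal D$ be an approximate ISD and $\lambda\ge1$. However the distributions $\pi_t$ are chosen, the forecasts $F_t$ in (6) satisfy*
$$\mathbb E\sum_{t=1}^T\Big(\lambda\operatorname{err}_{F_t}(\gamma_t,A_t)+\frac2\lambda\operatorname{df}_{F_t}(A_t)\Big)\le8\ell\operatorname{cost}_\lambda(\mathcal D)+5.\tag{7}$$

The proof is in Appendix B.2.

**Theorem 1.** *In Setting 1, MS-ISD with decompositions $\mathcal D_0,\dots,\mathcal D_J$ satisfies*
$$\mathrm{Reg}_T\le1+\sum_{j=0}^J\big(8\ell\operatorname{cost}_{\lambda_j}(\mathcal D_j)+5\big).$$
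*In particular, $\mathfrak R\lesssim\ell^2(\Psi+1)$.*

*Proof.* In round $t$, evaluate the expression in braces in (5) at $\pi_t$, $\gamma_t$ and an optimal action. It is at most $1/T$ by Lemma 1. Sum over $t$, take expectations, and apply Lemma 2 at each of the $J+1\lesssim\ell$ scales. ∎

### 4.2 Constructing the decompositions

We now identify the only obstruction to a cheap decomposition. Fix $\lambda\ge1$. For a $q\times q$ matrix $\Sigma\succeq0$ and $p\times p$ matrices $Q_1,\dots,Q_T\succeq0$, write
$$\Sigma_t=\Gamma_t\Sigma\Gamma_t^\top,\qquad r_t=\operatorname{tr}(Q_t\Sigma_t),\qquad H_Q=\sum_{t=1}^T\Gamma_t^\top Q_t\Gamma_t,\qquad\mathcal I_Q=\mathbf X^\top\mathbf X+H_Q/\lambda.$$

**Definition 2.** The pair $(\Sigma,Q)$ is *hard at scale $\lambda$*, with value $r=\sum_tr_t$, if

- **(H1)** $\operatorname{tr}(U_i\Sigma)\le1$ for all $i\in[m]$, and $\Sigma^{1/2}\mathcal I_Q\Sigma^{1/2}\preceq I$;
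- **(H2)** $r_tQ_t\preceq I$ and $Q_t^{1/2}\Sigma_tQ_t^{1/2}\preceq I/\lambda$ for all $t\in[T]$.

Here $\Sigma$ describes a Gaussian prior and $Q_t$ an ellipsoidal action set. The conditions make both admissible, and they prevent the offline and online rewards from revealing much about the best actions.

**Lemma 3.** *In Setting 1 and under Assumption 1, every hard pair satisfies $\mathfrak R_0\ge r/(80\sqrt{\log(em)})$.*

The proof is in Appendix C.1. The next lemma is the central step of the paper.

**Lemma 4.** *In Setting 1 and under Assumption 1, for every $\lambda\ge1$ there are an approximate ISD $\mathcal D$ and a hard pair at scale $\lambda$, with value $r$, such that*
$$\operatorname{cost}_\lambda(\mathcal D)\le\big(39+18\log(1+\lambda T)\big)(r+1).$$
*Both can be computed from the solutions of $\lceil\lambda T^2\rceil+1$ semidefinite programs of polynomial size.*

*Proof sketch.* Given weights $Q$, we find the covariance of largest value among those satisfying (H1). We then lower $Q_t$ slightly in the directions that this covariance uses, and repeat. The average covariance and the final weights form a hard pair.

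A log-determinant potential shows that, in some iteration, the largest value exceeds $r+1$ by at most a logarithmic factor. The directions of small weight in that iteration become the residual subspaces. Semidefinite duality then provides $K$ and $\mathcal L$. The details are in Appendix B.3. ∎

### 4.3 Complete regret analysis

**Theorem 2.** *In Setting 1 and under Assumption 1,*
$$\Psi\lesssim\ell\big(\sqrt{\log(em)}\,\mathfrak R_0+1\big)\qquad\text{and}\qquad\mathfrak R_0\le\mathfrak R\lesssim\ell^2(\Psi+1).$$
*Moreover, MS-ISD with the decompositions of Lemma 4 satisfies*
$$\mathrm{Reg}_T\lesssim\ell^3\big(\sqrt{\log(em)}\,\mathfrak R_0+1\big).$$

*Proof.* For $\lambda\le2pT$, Lemmas 3 and 4 give a decomposition of cost $\lesssim\ell(\sqrt{\log(em)}\,\mathfrak R_0+1)$. For larger $\lambda$, the choice $K=0$, $\mathcal L=\{0\}$, $\mathcal S_t=\mathbb R^p$ and $\eta_t=1/T$ costs at most $2$. This proves the first claim. The others follow from Theorem 1, since $\lambda_J\le2pT$. ∎

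The three quantities $\Psi+1$, $\mathfrak R_0+1$ and $\mathfrak R+1$ therefore agree up to factors logarithmic in $p$, $T$ and $m$. No condition number enters, and neither do $q$ or $T_0$. In particular, adaptive action sets that depend on the true path are essentially no harder than the worst action sets announced in advance. It also suffices to use the offline data through linear predictions.

The preprocessing solves $O(pT^3)$ semidefinite programs. Each round then solves one convex program, whose objective is evaluated by $|\mathcal A_t|$ concave quadratic maximizations over a ball. We do not analyze bit complexity.

## 5 Applications

Throughout this section, $T_0=0$.

### 5.1 Sums of drift models

Lazzaretto et al. (2026) use orthogonality and decorrelation to bound the invariant and residual regret separately. At the level of minimax regret, neither is needed.

**Corollary 1.** *Consider two quadratic drift models with at most $m$ constraints each and minimax regrets $\mathfrak R^{(1)}$ and $\mathfrak R^{(2)}$. The model consisting of all averages $(\gamma^{(1)}+\gamma^{(2)})/2$ of their paths satisfies*
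$$\mathfrak R\lesssim\ell^3\Big(\sqrt{\log(em)}\,\big(\mathfrak R^{(1)}+\mathfrak R^{(2)}\big)+1\Big).$$

*Proof.* Given an approximate ISD for each model, add the spaces $\mathcal L$, the spaces $\mathcal S_t$ and the tolerances. Since $\|e+\tilde e\|^2/(\eta+\tilde\eta)\le\|e\|^2/\eta+\|\tilde e\|^2/\tilde\eta$, the result satisfies (1). Hence $\Psi\le\Psi^{(1)}+\Psi^{(2)}$. Apply Theorem 1 to the combined model and Theorem 2 to its parts. ∎

### 5.2 Direction-dependent drift

**Corollary 2.** *Let $\nu_1\ge\dots\ge\nu_p\ge0$. Consider the paths with $\|\gamma_t\|\le1$ and $\gamma_{t+1}-\gamma_t=\operatorname{diag}(\nu)u_t$, subject to either*

- *(a) the speed limit $\max_t\|u_t\|\le1$, or*
- *(b) the variation budget $\sum_t\|u_t\|\le T$.*

*Let $\kappa=\min\big\{1,\ \max\{p/\sqrt T,\ \max_k(k^2\nu_k)^{1/3}\}\big\}$. In both cases,*
$$T\kappa/\sqrt\ell\ \lesssim\ \mathfrak R_0\ \le\ \mathfrak R\ \lesssim\ \ell^2\,T\kappa.$$

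The proofs are in Appendices B.4 and C.2. By rotation, the axes can be any known orthonormal basis. We note three special cases, in which the rates are understood to be capped at $T$.

*Exact invariance.* If the parameter has variation budget $B_T$ and moves only along a known subspace of dimension $p^{\mathrm{res}}$, the minimax regret is
$$\tilde\Theta\big(p\sqrt T+(p^{\mathrm{res}})^{2/3}B_T^{1/3}T^{2/3}\big).$$
The ambient dimension enters only through the stationary term, even without offline data.

*An inexact subspace.* Suppose the agent only has a subspace $\hat{\mathcal S}$ of dimension $p^{\mathrm{res}}$ with $\|\Pi^{\hat{\mathcal S}}-\Pi^{\mathcal S^{\mathrm{res}}}\|\le\Delta\le1$. Then (b) holds with $\nu_k=\sqrt2B_T/T$ on $\hat{\mathcal S}$ and $\nu_k=\sqrt2\Delta B_T/T$ on its complement. The regret is $\tilde O\big(p\sqrt T+((p^{\mathrm{res}})^2+p^2\Delta)^{1/3}B_T^{1/3}T^{2/3}\big)$.

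*No invariant direction.* If $\nu_k=\nu_1/k^2>0$, every coordinate drifts. The drift term is nevertheless $\nu_1^{1/3}T$, as in dimension one. The decompositions in the proof use a residual dimension that grows with the scale.

## 6 Conclusions

For quadratic drift models, a small dynamic regret is achievable exactly when cheap approximate ISDs exist at all scales. The decompositions can be computed from the model, and MS-ISD turns them into a policy that is minimax optimal up to logarithmic factors.

The result has three limits. The drift model must be known. We claim no optimality for non-convex models, such as the union over all possible residual subspaces. Finally, the bounds are worst-case over action sets of unrestricted size, and our hard instances use up to $5^p$ actions per round. Smaller regret can be possible with few actions.

## A Further related works

**General complexity measures.** Min and Russo (2023) bound non-stationary regret through an information ratio and an entropy rate or rate-distortion function. Their lower bound concerns a particular family of problems. The upper and lower bounds of Foster et al. (2021) apply to general model classes but differ by an estimation complexity, which under drift typically grows polynomially with $T$. The reduction of Foster et al. (2020) gives regret of order $\sqrt{pT\,\mathrm{Reg}_{\mathrm{sq}}}$, where $\mathrm{Reg}_{\mathrm{sq}}$ is an online regression regret. This leaves a factor $\sqrt p$ on the drift term even when $p^{\mathrm{res}}=1$.

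Program (5) is a multi-scale version of the estimation-to-decisions rule of Foster et al. (2021). Its analysis uses the decoupling idea of Russo and Van Roy (2016).

**Structured non-stationarity.** Wei and Luo (2021) adapt to an unknown amount of drift for fixed action sets. Duong et al. (2024) and Khosravi and Huo (2026) learn unknown subspaces using ellipsoidal action sets and isotropic probes, respectively. Levy et al. (2026) study changes localized to classes of arms. These works treat specific models and forms of adaptivity that we do not address.

**Estimation under quadratic constraints.** Gaussian priors and linear estimators are nearly optimal for estimation under quadratic constraints (Pinsker, 1980; Donoho et al., 1990; Juditsky and Nemirovski, 2018). Step 3 of Appendix B.3 is the duality argument of the last paper, and the truncation in Appendix C.1 comes from this literature. There, the loss and the design are given. Here they must be constructed together with the residual subspaces. Our iteration is in the spirit of the scaling methods of Forster (2002) and Garg et al. (2018). Gaussian priors were used for stationary bandits on the sphere by Rusmevichientong and Tsitsiklis (2010).

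**Regression with a nuisance.** Greenewald et al. (2017) and Krishnamurthy et al. (2018) use randomization to remove a reward shift common to all actions. Our weights extend this idea to subspaces and approximation errors. The log-determinant and exponential weights arguments below follow standard analyses (Azoury and Warmuth, 2001; Cesa-Bianchi et al., 2007).

## B Regret analysis: proofs

### B.1 Combining the scales

*Proof of Lemma 1.* By (4),
$$\operatorname{err}_F(\gamma,A)=\min_v\big\{\|\gamma-\hat\gamma-P^{1/2}v\|_A^2+\|v\|^2\big\},$$
which is concave in $A$. So is $\operatorname{df}_F(A)=\operatorname{tr}(I-(I+P^{1/2}AP^{1/2})^{-1})$. The expression in braces in (5) is therefore convex in $\pi$, and it is jointly continuous.

Apply Sion's theorem with the maximizer ranging over probability laws of $(a,\gamma)$. It suffices to find, for each such law, a $\pi$ for which the expression has expectation at most $1/T$.

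Let $\pi$ be the law of $a$, and abbreviate $A=A_\pi$, $N_j=N_{F_j}(A)$ and $\operatorname{df}_j=\operatorname{df}_{F_j}(A)$. Put $u=(A^+)^{1/2}a$ and $x=A^{1/2}(\gamma-\mathbb E\gamma)$. Then $a=A^{1/2}u$ almost surely, $\mathbb Euu^\top\preceq I$, and
$$\mathbb E(a-\bar a_\pi)^\top\gamma=\mathbb E\,a^\top(\gamma-\mathbb E\gamma)=\mathbb E\,u^\top x.$$
The middle expression is at most $1$ by Cauchy–Schwarz, so we are done if $\operatorname{df}_0\ge1/2$.

Otherwise $N_0\succ I/2$. Let $N=\sum_j\lambda_jN_j$. Since the mean minimizes expected quadratic loss,
$$\mathbb E\,u^\top x\le\mathbb E\|x\|_N^2+\tfrac14\mathbb E\|u\|^2_{N^{-1}}\le\sum_j\lambda_j\mathbb E\operatorname{err}_{F_j}(\gamma,A)+\tfrac14\operatorname{tr}N^{-1}.$$
Because $N_j\preceq I$, at most $2\operatorname{df}_j$ eigenvalues of $N_j$ are at most $1/2$. Since $N\succeq\lambda_jN_j$, at most $2\operatorname{df}_j$ eigenvalues of $N$ are at most $\lambda_j/2$. All eigenvalues of $N$ exceed $1/2$. Grouping them into the intervals $(\lambda_j/4,\lambda_j/2]$, $j\in[J]$, and $(\lambda_J/2,\infty)$ gives
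$$\tfrac14\operatorname{tr}N^{-1}\le\sum_{j=1}^J\frac{2\operatorname{df}_j}{\lambda_j}+\frac p{2\lambda_J}.$$
The last term is at most $1/T$. ∎

### B.2 Forecasting at one scale

*Proof of Lemma 2.* Fix $\theta$ and let $d=\dim\mathcal L$. Let $\mathbb E_t$ condition on $y$, the earlier rounds, $\mathcal A_t$ and $\pi_t$. Given $a_t$, the second moment of $R_t$ is at most $2$. Hence
$$Y_t=A_t^{1/2}\gamma_t+\zeta_t,\qquad\mathbb E_t\zeta_t=0,\qquad\Xi_t:=\mathbb E_t\zeta_t\zeta_t^\top\preceq2I.$$

**The comparator.** Let $\vartheta^*=C^\top D^{-1}\gamma$ and
$$x=\gamma-\mu-C\vartheta^*=(I-CC^\top D^{-1})(\gamma-Ky).$$
The matrix $CC^\top D^{-1}$ is the $D^{-1}$-orthogonal projection onto $\mathcal L$. Using $\eta_t'\ge1/T$, (1) and (3), we obtain
$$\|\vartheta^*\|^2\le\|\gamma\|_{D^{-1}}^2\le\frac{T^2}\lambda,\qquad\mathbb E\|x\|_{D^{-1}}^2\le\mathbb E\|\delta+e\|^2_{D^{-1}}\le\frac{1+\sum_t\eta'_t}\lambda.\tag{8}$$

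**A potential bound.** Let $N_t=N_{F_t}(A_t)$ and $\tilde C_t=A_t^{1/2}C_t$. Then $N_t^{-1}=W_t^{-1}+\tilde C_tV_{t-1}^{-1}\tilde C_t^\top$, so $N_t\preceq W_t\preceq I$. By $1-z\le-\log z$ and Sylvester's determinant identity,
$$\operatorname{tr}(W_t-N_t)\le\operatorname{tr}(I-W_t^{-1}N_t)\le\log\det(W_tN_t^{-1})=\log\frac{\det V_t}{\det V_{t-1}}.$$
Since $M_t\preceq D_t^{-1}$, we have $V_T\preceq(1+T^{-2})I$. Therefore
$$\sum_t\operatorname{tr}(W_t-N_t)\le d\log(1+T^2)\le2d\ell.\tag{9}$$

**The errors.** We have $f_{t-1}(\vartheta)=\min f_{t-1}+\|\vartheta-\hat\vartheta_{t-1}\|^2_{V_{t-1}}$. By (4), $\min f_t-\min f_{t-1}=\|Y_t-A_t^{1/2}\hat\gamma_t\|^2_{N_t}$. Summing over $t$ and using $\min f_T\le f_T(\vartheta^*)$ gives
$$\sum_t\|A_t^{1/2}(\gamma_t-\hat\gamma_t)+\zeta_t\|^2_{N_t}\le T^{-2}\|\vartheta^*\|^2+\sum_t\|A_t^{1/2}x_t+\zeta_t\|^2_{W_t}.$$
The vector $x$ depends only on $\theta$ and $y$. Thus everything in the $t$-th summands except $\zeta_t$ is fixed under $\mathbb E_t$, and the cross terms have mean zero. By $M_t\preceq D_t^{-1}$, (8) and (9),
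$$\begin{aligned}\mathbb E\sum_t\operatorname{err}_{F_t}(\gamma_t,A_t)&\le\frac1\lambda+\mathbb E\|x\|^2_{D^{-1}}+\mathbb E\sum_t\operatorname{tr}\big((W_t-N_t)\Xi_t\big)\\&\le\frac{2+\sum_t\eta'_t}\lambda+4d\ell.\end{aligned}$$

**The unreliable directions.** We have $I-W_t\preceq I$ and $I-W_t\preceq A_t^{1/2}D_tA_t^{1/2}$. Compute the trace using the first bound on the subspace $A_t^{1/2}\mathcal S_t$ and the second on its orthogonal complement, where $\Pi^{\mathcal S_t}A_t^{1/2}$ vanishes. Since $\operatorname{tr}A_t\le1$,
$$\operatorname{tr}(I-W_t)\le\dim\mathcal S_t+\lambda\eta'_t.\tag{10}$$
Together with (9), this gives $\sum_t\operatorname{df}_{F_t}(A_t)\le\sum_t(\dim\mathcal S_t+\lambda\eta_t')+2d\ell$.

Since $\lambda\ge1$ and $\sum_t\eta_t'=1+\sum_t\eta_t$, the left side of (7) is at most
$$8\ell\lambda d+\frac2\lambda\sum_t\dim\mathcal S_t+3\sum_t\eta_t+5.\qquad∎$$

### B.3 Decompositions and hard pairs

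*Proof of Lemma 4.* The matrix inequality in (H1) is equivalent to $\mathcal I_Q^{1/2}\Sigma\,\mathcal I_Q^{1/2}\preceq I$. Hence the set of $\Sigma\succeq0$ satisfying (H1) is nonempty, compact and convex, and it grows when the $Q_t$ decrease. Let $w(Q)$ be the maximum of $\operatorname{tr}(H_Q\Sigma)$ over this set. It is the value of a semidefinite program.

For $\rho>0$ and a $p\times p$ matrix $G\succeq0$, define
$$g(\rho,G)=\operatorname{tr}\big(G(\rho I+G)^{-1}\big),\qquad h(\rho,G)=\rho+\lambda^{-1}\log\det(I+G/\rho).$$
The function $g$ is nonincreasing in $\rho$ and nondecreasing in $G$. Its gradient in $G$ is $\rho(\rho I+G)^{-2}\preceq I/\rho$.

Let $\rho(G)$ be the smallest $\rho\ge1/T$ with $g(\rho,G)\le\lambda\rho$. It is nondecreasing in $G$. Since $\partial_\rho h=1-g/(\lambda\rho)$, it minimizes $h(\cdot,G)$ on $[1/T,\infty)$. Denote the minimum by $\phi(G)$.

Let $n=\lceil\lambda T^2\rceil$ and $G_t^0=0$. For $i=0,\dots,n$, set
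$$\rho_t^i=\rho(G_t^i),\qquad Q_t^i=(\rho_t^iI+G_t^i)^{-1}.$$
For $i<n$, let $\Sigma^i$ attain $w(Q^i)$ and set $G_t^{i+1}=G_t^i+(\lambda/n)\Sigma_t^i$. Then $\rho_t^i$ is nondecreasing and $Q_t^i$ is nonincreasing in $i$.

**Step 1: the hard pair.** Let $\Sigma=n^{-1}\sum_{i<n}\Sigma^i$. Each $\Sigma^i$ satisfies (H1) for $Q^i$ and hence for $Q^n$. By convexity, so does $\Sigma$.

Moreover, $G_t^n=\lambda\Sigma_t$. It follows that $r_t=g(\rho_t^n,G_t^n)/\lambda\le\rho_t^n$, with equality unless $\rho_t^n=1/T$. Both parts of (H2) now follow from $Q_t^n=(\rho_t^nI+\lambda\Sigma_t)^{-1}$. Thus $(\Sigma,Q^n)$ is hard, and its value satisfies
$$\sum_t\rho_t^n\le r+1.\tag{11}$$

**Step 2: an iteration with small value.** Fix $t$ and $i<n$. Drop these indices and mark iteration $i+1$ by a prime. Assumption 1 and (H1) give $\operatorname{tr}\Sigma_t^i\le1$, so
$$\operatorname{tr}(G'-G)\le T^{-2}\le\min\{\rho,\rho^2\}.$$
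Consequently, $g(2\rho,G')\le g(\rho,G')\le g(\rho,G)+\rho\le2\lambda\rho$, which implies $\rho'\le2\rho$. Therefore $\rho'I+G'\preceq3(\rho I+G)$, that is, $Q'\succeq Q/3$. By concavity of $\log\det$,
$$\phi(G')-\phi(G)\ge h(\rho',G')-h(\rho',G)\ge\frac1\lambda\operatorname{tr}\big(Q'(G'-G)\big)\ge\frac1{3n}\operatorname{tr}(Q_t^i\Sigma_t^i).$$
Summing over $t$ and $i$, and using $\phi(0)\ge0$, gives $\min_{i<n}w(Q^i)\le3\sum_t\phi(G_t^n)$.

The eigenvalues of $G_t^n/\rho_t^n$ lie in $[0,\lambda T]$. On this interval, $\log(1+z)\le(1+\log(1+\lambda T))\,z/(1+z)$. Since $g(\rho_t^n,G_t^n)\le\lambda\rho_t^n$, we get $\phi(G_t^n)\le(2+\log(1+\lambda T))\rho_t^n$.

Fix an iteration that minimizes $w(Q^i)$ and drop its index from now on. By (11),
$$w:=w(Q)\le3\big(2+\log(1+\lambda T)\big)(r+1),\qquad\bar\rho:=\sum_t\rho_t\le r+1.\tag{12}$$

**Step 3: a linear estimator.** Identify $Q$ with $\operatorname{diag}(Q_1,\dots,Q_T)$. Let $Z$ stack the matrices $Q_t^{1/2}\Gamma_t$, so that $Z\theta=Q^{1/2}\gamma$ and $Z^\top Z=H_Q$. Let $\mathcal K=\{\Omega\succeq0:\operatorname{tr}(U_i\Omega)\le1\ \forall i\in[m]\}$, and define
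$$\Phi(K_1,K_2;\Omega)=\big\|\big((I-K_2)Z-K_1\mathbf X\big)\Omega^{1/2}\big\|_F^2+\|K_1\|_F^2+\lambda\|K_2\|_F^2.$$
This is the mean squared error of $K_1y+K_2y'$ as an estimator of $Z\theta$ when $\theta\sim\mathcal N(0,\Omega)$. Here $y'=Z\theta+\sqrt\lambda\,\xi'$ is an auxiliary observation with independent standard normal $\xi'$.

The posterior mean is linear in $(y,y')$. So the minimum of $\Phi$ over $(K_1,K_2)$ is $\operatorname{tr}(H_Q\Sigma_\Omega)$, where
$$\Sigma_\Omega=\Omega^{1/2}(I+\Omega^{1/2}\mathcal I_Q\Omega^{1/2})^{-1}\Omega^{1/2}$$
is the posterior covariance. We have $\Sigma_\Omega\preceq\Omega$, and all eigenvalues of $\Sigma_\Omega\mathcal I_Q$ are below $1$. For $\Omega\in\mathcal K$, the matrix $\Sigma_\Omega$ therefore satisfies (H1), and the minimum is at most $w$.

The function $\Phi$ is convex and coercive in $(K_1,K_2)$ and affine in $\Omega$, and $\mathcal K$ is compact. By Sion's theorem, one pair $(K_1,K_2)$ satisfies $\Phi\le w$ on all of $\mathcal K$. After dualizing the maximum over $\Omega$, finding this pair is one more semidefinite program. Taking $\Omega=\theta\theta^\top$ gives
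$$\mathbb E\|(I-K_2)Q^{1/2}\gamma-K_1y\|^2\le w\quad\forall\theta\in\Theta,\qquad\lambda\|K_2\|_F^2\le w.\tag{13}$$

**Step 4: rounding.** Let $\mathcal V$ be spanned by the right singular vectors of $I-K_2$ with singular value below $1/2$. Each such vector $v$ has $\|K_2v\|\ge1/2$, so $\dim\mathcal V\le4w/\lambda$ by (13). Inverting the other singular values gives a matrix $L$ with $\|L\|\le2$ and $L(I-K_2)=I-\Pi^{\mathcal V}$. Define
$$K=Q^{-1/2}LK_1,\qquad\mathcal L=Q^{-1/2}\mathcal V,\qquad\beta=Q^{-1/2}\Pi^{\mathcal V}Q^{1/2}\gamma\in\mathcal L.$$
The remainder $x=\gamma-Ky-\beta$ satisfies $Q^{1/2}x=L\big((I-K_2)Q^{1/2}\gamma-K_1y\big)$. Hence $\mathbb E\|x\|_Q^2\le4w$.

Let $\mathcal S_t$ be spanned by the eigenvectors of $G_t$ with eigenvalue above $\rho_t$. Each contributes at least $1/2$ to $g(\rho_t,G_t)$, so $\dim\mathcal S_t\le2\lambda\rho_t$. Also $Q_t\succeq(I-\Pi^{\mathcal S_t})/(2\rho_t)$, so
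$$\mathbb E\sum_t\operatorname{dist}(x_t,\mathcal S_t)^2/\rho_t\le8w.$$
Set $\eta_t=\alpha\rho_t$ with $\alpha=1+2w/\bar\rho$. Since $\alpha^2\ge8w/\bar\rho$, condition (1) holds. The cost is at most $4w+2\bar\rho+(\bar\rho+2w)=6w+3\bar\rho$, and (12) completes the proof. ∎

### B.4 Variation budgets

Under a variation budget, the times of change are unknown. We therefore replace $\mathcal L$ by a finite set of paths. The resulting forecaster is not claimed to be efficient.

**Lemma 5.** *In Setting 1, let $\mathcal B$ be a finite set of paths with $\|\beta_t\|\le1$ for all $t$. Suppose that (1) holds with $K=0$ and with $\mathcal B$ in place of $\mathcal L$. Then there are forecasts for which the left side of (7) is at most*
$$96\lambda\log|\mathcal B|+\frac2\lambda\sum_t\dim\mathcal S_t+5\sum_t\eta_t+3.$$

*Proof.* Let $P_t=D_t=\lambda(\eta_tI+4T\,\Pi^{\mathcal S_t})$, and define $W_t$ and $M_t$ from $D_t$ as in Section 3. Let $\omega_1$ be uniform on $\mathcal B$, and forecast $\hat\gamma_t=\sum_\beta\omega_t(\beta)\beta_t$. Define
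$$g_t=A_t^{1/2}W_t(A_t^+)^{1/2}a_t(R_t-a_t^\top\hat\gamma_t),\qquad v_t(\beta)=\|\beta_t-\hat\gamma_t\|^2_{M_t},$$
$$\psi_t(\beta)=\tfrac1{48}\big(2(\beta_t-\hat\gamma_t)^\top g_t-v_t(\beta)\big),$$
and update $\omega_{t+1}(\beta)\propto\omega_t(\beta)\exp(\min\{\psi_t(\beta),1\})$.

We have $\mathbb E_tg_t=M_t(\gamma_t-\hat\gamma_t)$. Given $a_t$, the second moment of $R_t-a_t^\top\hat\gamma_t$ is at most $5$. Since $W_t^2\preceq W_t$, this gives $\mathbb E_tg_tg_t^\top\preceq5M_t$. Also $v_t\le4$, because $M_t\preceq I$. Hence
$$\mathbb E_t\psi_t^2\le2(20v_t+v_t^2)/48^2\le v_t/48.$$

Let $\beta^*$ attain the minimum in (1). For all real $z$, we have $\min\{z,1\}\ge z-z^2/4$ and $e^{\min\{z,1\}}\le1+z+z^2$. Therefore $\omega_{T+1}(\beta^*)\le1$ implies
$$\sum_t\big(\psi_t(\beta^*)-\tfrac14\psi_t(\beta^*)^2\big)\le\log|\mathcal B|+\sum_t\sum_\beta\omega_t(\beta)\big(\psi_t(\beta)+\psi_t(\beta)^2\big).$$
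The $\omega_t$-average of $\psi_t$ equals that of $-v_t/48$. So the double sum has nonpositive expectation.

Let $s_t=\|\gamma_t-\hat\gamma_t\|^2_{M_t}=\operatorname{err}_{F_t}(\gamma_t,A_t)$ and $s_t^*=\|\gamma_t-\beta_t^*\|^2_{M_t}$. Then $\mathbb E_t\psi_t(\beta^*)=(s_t-s_t^*)/48$ and $v_t(\beta^*)\le2s_t+2s_t^*$. The $t$-th term on the left thus has conditional mean at least $(s_t-3s_t^*)/96$. Moreover,
$$\sum_ts_t^*\le\|\gamma-\beta^*\|^2_{D^{-1}}\le\Big(1+\sum_t\eta_t\Big)\Big/\lambda.$$
It follows that $\lambda\,\mathbb E\sum_ts_t\le96\lambda\log|\mathcal B|+3+3\sum_t\eta_t$. Finally, $\operatorname{df}_{F_t}(A_t)\le\dim\mathcal S_t+\lambda\eta_t$ as in (10). ∎

*Proof of the upper bound in Corollary 2.* It suffices to treat the larger model (b). The regret is always at most $2T$, so assume $\kappa<1$. Then $p^2\le T\kappa^2$ and $\nu_n\le\kappa^3/n^2$ for all $n\in[p]$.

Fix $\lambda\ge1$. Let $k=\min\{p,\lfloor\lambda\kappa\rfloor\}$, let $\mathcal S_t$ be the span of the first $k$ axes, and let $\eta_t=2\kappa\sqrt{2\ell}$. Then $\lambda^{-1}\sum_t\dim\mathcal S_t\le T\kappa$. If $k=p$, take $\mathcal B=\{0\}$.

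Otherwise $\lambda<(k+1)/\kappa\le p/\kappa$. Split the remaining coordinates into the groups $[n,2n)\cap[p]$ for $n=k+1,\,2(k+1),\,4(k+1),\dots$. At most $2\ell$ groups are nonempty.

Within group $n$, the path has total variation at most $T\kappa^3/n^2$. Start a new time interval whenever the group is more than $\kappa$ away from its value at the start of the current interval. This creates at most $1+T\kappa^2/n^2$ intervals. Round the value at the start of each interval to a $\kappa$-net of the unit ball with at most $(3/\kappa)^n$ points. The resulting step function has error at most $2\kappa$.

Combine the groups, set the first $k$ coordinates to zero, and project each value onto the unit ball. The projection does not increase the distance to $(I-\Pi^{\mathcal S_t})\gamma_t$, which is therefore at most $\eta_t$. Let $\mathcal B$ be the set of all paths obtained in this way. Counting the breakpoints and the net points, and using $\kappa\ge T^{-1/2}$, gives
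$$\log|\mathcal B|\lesssim\ell\sum_n\Big(n+\frac{T\kappa^2}n\Big)\lesssim\ell\Big(p+\frac{T\kappa^2}{k+1}\Big),$$
where the sum runs over the groups. Thus $\lambda\log|\mathcal B|\lesssim\ell(p^2/\kappa+T\kappa)\lesssim\ell T\kappa$.

Since $T\kappa\ge1$, the bound in Lemma 5 is $\lesssim\ell T\kappa$ at every scale. Using it in place of Lemma 2 in the proof of Theorem 1 gives $\mathfrak R\lesssim\ell^2T\kappa$. ∎

## C Lower bound

### C.1 Lower bound from a hard pair

*Proof of Lemma 3.* Let $s=1/(10\sqrt{\log(em)})$ and draw $\theta=s\Sigma^{1/2}z$ with $z\sim\mathcal N(0,I)$. Let $\mathcal U$ be a $1/2$-net of the unit sphere in $\mathbb R^p$ with at most $5^p$ points. Then $\max_{u\in\mathcal U}u^\top x\ge\|x\|/2$ for all $x$. The deterministic sets
$$\mathcal A_t=\{\sqrt{r_t}\,Q_t^{1/2}u:u\in\mathcal U\}$$
lie in the unit ball by (H2). The action indexed by $u$ has mean reward $s\,u^\top L_tz$, where $L_t=\sqrt{r_t}\,Q_t^{1/2}\Gamma_t\Sigma^{1/2}$.

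Put $H=\Sigma^{1/2}H_Q\Sigma^{1/2}$. By (H1), (H2) and Cauchy–Schwarz,
$$\|L_t\|_F=r_t,\quad\|L_t\|^2\le\frac{r_t}\lambda,\quad\operatorname{tr}H=r,\quad H\preceq\lambda I,\quad\sum_t\|L_tx\|\le\sqrt r\,\|x\|_H.\tag{14}$$

**The optimal reward.** For nonnegative weights $c_i$ summing to one, $(\sum_ic_iz_i^2)^{1/2}\ge\sum_ic_i|z_i|$. Hence $\mathbb E\|L_tz\|\ge\sqrt{2/\pi}\,r_t$. The optimal actions therefore earn at least $sr/\sqrt{2\pi}$ in expectation.

**The agent's reward.** Fix any algorithm, and let $u_t$ index its action in round $t$. Given all rewards and the algorithm's randomness, $z$ is Gaussian with some mean $\hat z$ and covariance $(I+\mathcal J)^{-1}$, where
$$\mathcal J=s^2\Big(\Sigma^{1/2}\mathbf X^\top\mathbf X\Sigma^{1/2}+\sum_tL_t^\top u_tu_t^\top L_t\Big).$$
By the law of total covariance, $\mathbb E\hat z\hat z^\top=I-\mathbb E(I+\mathcal J)^{-1}\preceq\mathbb E\mathcal J$. By (H1) and (14),
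$$\mathbb E\|\hat z\|_H^2\le\mathbb E\operatorname{tr}(H\mathcal J)\le s^2\Big(r+\lambda\sum_t\frac{r_t}\lambda\Big)=2s^2r.$$
The agent's expected reward is thus
$$s\,\mathbb E\sum_tu_t^\top L_t\hat z\le s\sqrt r\;\mathbb E\|\hat z\|_H\le\sqrt2\,s^2r.$$
Since $s\le1/10$, the Bayes regret is at least $(1/\sqrt{2\pi}-\sqrt2/10)\,sr\ge sr/4$.

**Restriction to $\Theta$.** Since $\operatorname{tr}(U_i\Sigma)\le1$, Jensen's inequality gives $\mathbb E\exp(\theta^\top U_i\theta/(4s^2))\le\mathbb E\exp(z_1^2/4)=\sqrt2$. Therefore
$$\mathbb P(\theta\notin\Theta)\le\sqrt2\,m\,e^{-1/(4s^2)}\le1/256.$$
By (14), the regret given $z$ is at most $2s\sqrt r\|z\|_H$, which has second moment $4s^2r^2$. By Cauchy–Schwarz, the event $\theta\notin\Theta$ contributes at most $sr/8$ to the Bayes regret. The worst-case regret over $\Theta$ is therefore at least $sr/8$. ∎

### C.2 Lower bound for direction-dependent drift

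*Proof of the lower bound in Corollary 2.* It suffices to treat model (a). It satisfies Assumption 1 with $\theta=(\gamma_1,u_1,\dots,u_{T-1})$ and $m=2T-1$.

Let $Q_t=I/\kappa$. We specify $\Sigma$ by writing the path as a linear function of a standard normal vector $z$, with $u_t=\operatorname{diag}(\nu)^+(\gamma_{t+1}-\gamma_t)$. Condition (H1) then reads
$$\mathbb E\|\gamma_t\|^2\le1,\qquad\mathbb E\|u_t\|^2\le1,\qquad\sum_t\|\gamma_t\|^2/\kappa\le\lambda\|z\|^2\quad\forall z.\tag{15}$$

*Case 1: $\kappa\le p/\sqrt T$.* Take $\gamma_t=\kappa z/\sqrt p$ for all $t$, with $z\in\mathbb R^p$, and $\lambda=p/\kappa$. Then $r_t=\kappa$, and (15) and (H2) hold. The value is $T\kappa$.

*Case 2: $\kappa>p/\sqrt T$.* Then $\kappa^3\le k^2\nu_k$ for some $k\in[p]$, and $n=\lfloor k^2/\kappa^2\rfloor$ lies in $[T]$. Take $\lambda=k/\kappa$ and form $\lfloor T/n\rfloor$ consecutive blocks of $n$ rounds. They cover at least $T/2$ rounds. In the $i$-th round of block $j$, set
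$$\gamma_t=\frac{h_i\kappa}{\sqrt{8k}}\,z^{(j)},\qquad h_i=\frac{\min\{i,\ n+1-i\}}n,$$
where the $z^{(j)}$ are independent standard normal vectors in the first $k$ coordinates. After the last block, set $\gamma_t=0$.

Clearly $\mathbb E\|\gamma_t\|^2\le1$. Since $n\ge k^2/(2\kappa^2)$,
$$\mathbb E\|\gamma_{t+1}-\gamma_t\|^2\le\frac{\kappa^2}{4n^2}\le\frac{\kappa^6}{k^4}\le\nu_k^2,$$
so $\mathbb E\|u_t\|^2\le1$. The last condition in (15) follows from $n\kappa/k\le\lambda$. Condition (H2) holds because $r_t=h_i^2\kappa/8\le\kappa$ and $\Sigma_t\preceq(\kappa^2/k)I$. Since $\sum_ih_i^2\ge n/12$, the value is at least $T\kappa/192$.

In both cases, Lemma 3 gives $\mathfrak R_0\gtrsim T\kappa/\sqrt\ell$. ∎
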